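# Anonymous Recommendations: The Greedy Ratio Tends to Eight

Claude

*Autonomous unpublished manuscript*

**Abstract.** An algorithm knows a binary matrix with the preferences of $n$ users, but the rows are assigned to the users by a hidden random permutation. It has to find a liked item for every user while querying few entries. Uitto and Wattenhofer proved that the greedy algorithm for Min Sum Set Cover is a 20-approximation for this problem. We determine the true constant: the worst-case ratio of the greedy algorithm is $8\pm O(1/\log n)$. We also show that the ratio is below $9.83$ for every $n$. The main tool is a lower bound for learning a random perfect matching that controls how the queries are spread over the users.

## 1 Introduction

An algorithm that explores its input through queries can adapt each query to the earlier answers. The best adaptive strategy may be a huge decision tree, whereas a fixed list of queries is easy to store and to follow. It is therefore natural to ask how much is lost by using a list.

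We study this question for the *anonymous recommendation problem* of Uitto and Wattenhofer [10]. The tastes that occur in a population are known, but it is not known who has which taste. A query recommends one item to one user, and every user must eventually receive an item that she likes. An *oblivious* algorithm offers the items to all users in the same order. Choosing this order is the Min Sum Set Cover (**mssc**) problem, for which the greedy order is a 4-approximation [1, 3]. An adaptive algorithm can do better than any order, because a taste that has been attributed to one user is ruled out for the others. The main theorem of [10] states that the greedy order is nevertheless within a factor 20 of the best adaptive algorithm.

We show that the correct factor is 8. On every input with $n$ users, the greedy algorithm makes at most $8+O(1/\log n)$ times the optimal expected number of queries. On some inputs, it makes $8-O(1/\log n)$ times that number, however ties are broken. The upper bound of 8 is asymptotic, and we leave open whether its error term can be removed. A separate, short argument gives a ratio below $9.83$ for all $n$.

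The analysis in [10] bounds the total number of queries to a group of users in terms of the most popular item of the group. Making this bound exact and using it carefully gives $9.83$. To reach 8, we assign to every user a uniformly distributed *rank*, which plays the role of her position in an oblivious order. We then show that, on average over the users of any one rank, adaptivity saves at most a factor of about two against the usual counting bound for oblivious orders.

## 2 Related Work

Bar-Noy, Bellare, Halldórsson, Shachnai, and Tamir [1] proved the factor 4 for the greedy algorithm in the oblivious setting, and Bar-Noy, Halldórsson, and Kortsarz [2] showed that it is tight. Feige, Lovász, and Tetali [3] gave a proof by comparing histograms, and showed that a ratio of $4-\epsilon$ is NP-hard to achieve. We use their prices and their idea of halving the width of the greedy histogram. Our hard inputs are modelled on the tight oblivious examples, with additional items that an adaptive algorithm can exploit.

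Uitto and Wattenhofer first used the oblivious optimum as a benchmark for algorithms that do not know the matrix [9], and then introduced the anonymous benchmark [10]. We know of no improvement on their factor 20. From [10] we take the model, the view of an execution as learning a perfect matching, and the device of disclosing the row of a satisfied user. Our proofs do not rely on their theorems. Other adaptive min-sum covering problems were studied by Golovin and Krause [4].

For the identity matrix, the problem amounts to matching $k$ keys to $k$ locks. Marchal [7] computed that opening the locks one after the other takes $k(k+3)/4$ trials in expectation. Mande, Sanyal, and Zamaraev [6] proved an $\Omega(k^2)$ randomized lower bound for learning a matching by comparing matchings that differ in one swap. Lemma 2 below is this swap argument with the exact constant.

The weights in Section 5 are reciprocals of survival products of the kind used by Kaplan and Meier [5]. The proof of Lemma 4 is in the spirit of entropy arguments for counting perfect matchings, such as that of Radhakrishnan [8].

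## 3 Model

There are a set $U$ of $n$ users, a set $V$ of $n$ binary preference vectors, which we call *rows*, and any finite number of items. We identify an item $b$ with the set of rows that like it. Every row likes some item. The algorithm knows the rows, but not the uniformly random bijection $\pi:U\to V$.

A *query* $(u,b)$ reveals whether $\pi(u)\in b$. As in [10], any user and any item may be chosen, adaptively and at random. A user is *satisfied* once she has given a positive answer, and the execution ends when all users are satisfied. We write $\mathrm{OPT}$ for the minimum expected number of queries. Clearly $\mathrm{OPT}\ge n$.

Fix an optimal algorithm $A$, and let $T_u$ be the number of its queries to user $u$.

**Definition 1.** *The popularity and the cost of a set $R\subseteq V$ are*
$$\mathrm{pop}(R)=\max_b|b\cap R|,\qquad \mathrm{cost}(R)=\mathbb E\sum_{u:\,\pi(u)\in R}T_u .$$

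The cost is additive over rows, and $\mathrm{cost}(V)=\mathrm{OPT}$. Throughout, $y^+=\max\{y,0\}$.

## 4 From Recommendations to Matchings

This section replaces queries about items by queries about single rows. The resulting game does not depend on the matrix.

### 4.1 The Matching Game

The game is played on $k$ users and a set $W$ of $k$ rows, joined by a uniformly random bijection $\pi$. Users and rows are both called *nodes*. A *test* $(u,w)$ succeeds if $\pi(u)=w$ and fails otherwise. A node is *alive* until it takes part in a successful test.

A *strategy* is a deterministic adaptive rule that tests previously untested pairs of alive nodes until no node is alive. Let $S_u$ be the set of rows tested with user $u$.

**Lemma 1.** *Let $W\subseteq V$. Condition on the random bits of $A$ and on $\pi^{-1}(v)$ for all $v\notin W$. There is a strategy for the game on $W$ and the remaining users such that, in every outcome,*
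$$T_u\cdot\mathrm{pop}(R)\ \ge\ |S_u\cap R|$$
*for all remaining users $u$ and all $R\subseteq W$.*

*Proof.* After conditioning, $A$ is deterministic and the remaining users are matched uniformly to $W$. Simulate $A$. A query to a user whose row is known needs no test.

To answer a query $(u,b)$ for an alive user $u$, go through the alive rows of $b\cap W$ that have not been tested with $u$. Test them with $u$, and stop at a success. The row $\pi(u)$ is alive and has not been tested with $u$, so a success occurs exactly if $\pi(u)\in b$. Hence the game ends when $A$ does. Each query causes at most $\mathrm{pop}(R)$ tests with rows of $R$. □

### 4.2 Counting the Tests

The next lemma sharpens the bound $|R|^2/(5\,\mathrm{pop}(R))$ of [10, Theorem 1]. It is tight when $R=V$ and the matrix is the identity.

**Lemma 2.** *Every nonempty $R\subseteq V$ satisfies $\mathrm{cost}(R)\ge |R|(|R|+3)/(4\,\mathrm{pop}(R))$.*

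*Proof.* By Lemma 1, it suffices to show that every strategy on $k=|R|$ rows makes at least $k+\frac12\binom k2$ tests in expectation. There are $k$ successful tests. Charge a failed test $(u,w)$ to the pair of rows $\{\pi(u),w\}$.

Fix two rows $v,w$. Pair each $\pi$ with the bijection $\pi'$ obtained by exchanging the users $u,u'$ of these rows. The executions on $\pi$ and $\pi'$ agree until the first test in $\{u,u'\}\times\{v,w\}$, and this test fails in one of them. Thus $\{v,w\}$ is charged with probability at least $1/2$. □

## 5 Learning the Matching

We now study how the tests are distributed over the users. In the oblivious setting, consider a user who is satisfied when $j$ rows are left. The items offered to her cover at least $|R|-j$ rows of any set $R$. We will prove an adaptive counterpart with roughly $(|R|-j)/2$ rows.

Fix a strategy for the game with $k$ rows. Let $\mathcal F_t$ be the history after $t$ tests, for $0\le t\le k^2$, where nothing changes once the game has ended.

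### 5.1 Weights and Ranks

The *hazard* $h$ of a test is its probability of success given the preceding history. If $\xi\ge0$ is a quantity attached to each test and determined before it, then
$$\mathbb E\sum\nolimits^{*}\xi=\mathbb E\sum h\,\xi . \tag{1}$$
Here $\sum$ ranges over all tests and $\sum^*$ over the $k$ successful ones. In particular, $\mathbb E\sum h=k$.

Each node $x$ has a *weight* $a_x$, initially 1. A failed test divides the weights of its two nodes by $1-h$, and a successful test sets them to 0. This rule has the following consequence.

**(P)** Consider a set of nodes of which at most one takes part in the next test. The product of their weights is unchanged in conditional expectation, unless one of them takes part and $h=1$. In that case the product becomes 0.

When a node $x$ of weight $a$ takes part in a successful test of hazard $h$, we draw its *rank* $\zeta_x$ uniformly from $((1-h)/a,\,1/a]$, using fresh randomness. The ranks serve only the analysis and are not part of $\mathcal F_t$.

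**Lemma 3.** *If $x$ is alive at time $t$, then given $\mathcal F_t$, the rank $\zeta_x$ is uniform on $(0,1/a_x(t)]$. In particular, $\zeta_x$ is uniform on $(0,1]$.*

*Proof.* We use backward induction on $t$. At time $k^2$, no node is alive. Let $x$ be alive at time $t$ with weight $a$. If $x$ is not in the next test, the claim is inherited from time $t+1$. Otherwise, $\zeta_x$ is uniform on $((1-h)/a,1/a]$ with probability $h$. By induction, it is uniform on $(0,(1-h)/a]$ with probability $1-h$. This mixture is uniform on $(0,1/a]$. □

For a test $(u,w)$, define its *estimate* $g=a_ua_w/k$, using the weights just before the test. We show that no strategy can make the hazards exceed these estimates by much.

**Lemma 4.** *The quantity $\Delta=\mathbb E\sum(h-g)^+$ is at most $9k^{3/4}$.*

*Proof.* Put $\rho=g/h$ for the tests with $h>0$, which include all successful tests. By (1), $\Delta=\mathbb E\sum^*(1-\rho)^+$. We bound the mean of $\rho$ from above and the mean of $\ln\rho$ from below.

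Fix a user $u$ and a row $w$. By (P), the product $a_ua_w$, stopped just before $(u,w)$ is tested, is a nonnegative supermartingale. So each of the $k^2$ pairs contributes at most $1/k$ to $\mathbb E\sum g$, and
$$\mathbb E\sum\nolimits^*\rho\le\mathbb E\sum g\le k. \tag{2}$$

Let $P$ be the product of $1-h$ over the failed tests, and let $\prod^*$ range over the successful tests. Complete histories correspond one-to-one to bijections $\pi$, so $P\prod^*h=1/k!$. Every failed test contributes to the weights of two nodes, so $\prod^*g=k^{-k}P^{-2}$. Therefore
$$\prod\nolimits^*\rho=\frac{k!}{k^kP}\ge\frac{e^{-k}}P .$$
Let $H=\mathbb E\sum^*h=\mathbb E\sum h^2$. Since $-\ln(1-h)\ge h$, and a test fails with conditional probability $1-h$,
$$\mathbb E\ln(1/P)\ge\mathbb E\sum(1-h)h=k-H.$$
Thus $\mathbb E\sum^*\ln\rho\ge-H$. With $\varphi(\rho)=\rho-1-\ln\rho\ge0$, inequality (2) gives
$$D:=\mathbb E\sum\nolimits^*\varphi(\rho)\le H. \tag{3}$$

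Next we bound $H$. Consider a successful test $(u,w)$. If $\rho\le1/20$, then $\varphi(\rho)\ge2$ and hence $h\le\varphi(\rho)/2$. Otherwise $h\le20g\le20\max\{a_u,a_w\}^2/k$. The weights just before this test satisfy $a_u\le1/\zeta_u$ and $a_w\le1/\zeta_w$. In both cases,
$$h\le\frac{\varphi(\rho)}2+\min\Big\{1,\frac{20}{k\zeta_u^2}\Big\}+\min\Big\{1,\frac{20}{k\zeta_w^2}\Big\}.$$
Sum over the successful tests, in which each of the $2k$ nodes appears once. The ranks are uniform, and $\int_0^1\min\{1,c^2/\zeta^2\}\,d\zeta\le2c$ for $c>0$. We obtain $H\le D/2+4\sqrt{20k}$. Together with (3), this yields $D\le8\sqrt{20k}\le36\sqrt k$.

Finally, $(1-\rho)^2\le2\varphi(\rho)$ for $0<\rho\le1$. By the Cauchy–Schwarz inequality, $\Delta\le\sqrt{2kD}\le9k^{3/4}$. □

### 5.2 Loads

The *load* of a node $x$ is $\ell_x=a_x\sum_ya_y$, where $y$ ranges over the nodes of the other side that have not been tested with $x$. All loads start at $k$. The next lemma bounds how far they can rise.

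**Lemma 5.** *For each node $x$ there is a nonnegative supermartingale $N_x$ such that:*

1. *$\sum_{u}N_u(0)=\sum_{w}N_w(0)=\Delta$, where the sums range over the users and the rows, respectively;*
2. *$\ell_x\le k(1+N_x)$ at all times;*
3. *if the next test involves $x$ and has hazard 1 and estimate $g$, then $\ell_x-kg\le kN_x$.*

*Proof.* Let $B_x(t)$ be the conditional expectation, given $\mathcal F_t$, of the sum of $(h-g)^+$ over the future tests that involve $x$. Define
$$N_x=\ell_x/k-\mathbf 1[x\text{ is alive}]+B_x .$$

Suppose that the next test does not involve $x$. By (P), the load does not increase in expectation. The indicator is unchanged, and $B_x$ is unchanged in expectation.

Suppose that the next test involves $x$. The tested pair leaves the sum that defines $\ell_x$, which lowers $\ell_x/k$ by $g$. By (P), the other summands do not increase in expectation. In expectation, the indicator falls by $h$ and $B_x$ falls by $(h-g)^+$. So the expected change of $N_x$ is at most $-g+h-(h-g)^+\le0$.

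Thus $N_x$ is a supermartingale. It is nonnegative because $N_x(k^2)=0$. Property 1 follows from $N_x(0)=B_x(0)$, and property 2 from $B_x\ge0$. In the situation of property 3 we have $B_x\ge1-g$, so $N_x\ge\ell_x/k-g$. □

By optional stopping, every stopping time $\sigma\le k^2$ satisfies
$$\mathbb E\,N_x(\sigma)\le N_x(0). \tag{4}$$
The next test and its hazard are determined by the history. Hence the time just before the $i$-th test involving $x$ is a stopping time, and so is the time just before a test of hazard 1 involving $x$. If there is no such test, we take $\sigma=k^2$.

### 5.3 Wedges

For $R\subseteq W$ and $z\in(0,1]$, let
$$L(R,z)=\frac1k\,\mathbb E\sum_{\substack{\text{tests }(u,w):\\ w\in R,\ a_u\le1/z}}a_u ,$$
with the weights taken just before each test. By Lemma 3, this is the expectation of $|S_u\cap R|$ given $\zeta_u=z$, averaged over the users.

**Lemma 6.** *For all $R\subseteq W$ and $z\in(0,1]$, we have $L(R,z)\ge(|R|-kz)/2-9k^{7/8}$.*

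*Proof.* Call a user *active* if she is alive and has weight at most $1/z$. She *retires* when a failed test raises her weight above $1/z$, and she is never active again. The total weight of the active users is at most $k/z$.

A *wedge* consists of an alive row $w\in R$ and an unordered pair of distinct active users $u,u'$, neither of whom has been tested with $w$. Its weight is $a_ua_{u'}a_w$. The total weight of the wedges is $|R|\binom k2$ at the start and 0 at the end. We split the effect of a test $(u,w)$ into three stages, and bound the expected loss in each stage over the whole game.

*Stage 1: delete the wedges that contain both $u$ and $w$.* These exist only if $u$ is active and $w\in R$. By Lemma 5, their weight is at most
$$a_u\ell_w\le ka_u+(k/z)N_w .$$
Each row is in at most $k$ tests. Applying (4) just before each of them bounds the expected total loss by $k^2L(R,z)+k^2\Delta/z$.

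*Stage 2: update the weights of $u$ and $w$.* Each remaining wedge contains at most one of these nodes. By (P), the expected loss is zero if $h<1$. This accounts for the wedges that disappear when the test succeeds, since their weight becomes 0.

If $h=1$, we lose the remaining wedges through each $x\in\{u,w\}$. Such a wedge consists of an untested pair at $x$ other than $(u,w)$, together with one more active user. By Lemma 5, these wedges weigh at most
$$(\ell_x-kg)\,k/z\le k^2N_x/z,$$
with all quantities taken before the test. Each node is in at most one test of hazard 1. By (4), the expected total loss is at most $2k^2\Delta/z$.

*Stage 3: if $u$ retires, delete the remaining wedges through $u$.* Let $M$ be the total weight of the other active users. With all quantities taken after the test, the loss is at most
$$\ell_uM\le kM+k^2N_u/z.$$
A user retires at most once, so by (4) the second terms contribute at most $k^2\Delta/z$.

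For the first terms, fix a pair of users $\{u,u'\}$. One of them appears in the sum $M$ at the retirement of the other at most once, namely at the first retirement in the pair. If the retiring user is $u$, then $a_u>1/z$, so the contribution is $a_{u'}\le z\,a_ua_{u'}$. No test involves two users, so by (P) the product $a_ua_{u'}$ is a nonnegative supermartingale that starts at 1. The expected contribution of the pair is therefore at most $z$. In total, the first terms contribute at most $kz\binom k2$.

Adding the three stages gives
$$|R|\binom k2\le k^2L(R,z)+kz\binom k2+\frac{4k^2\Delta}z .$$
By Lemma 4 and $|R|\le k$,
$$L(R,z)\ge\frac{|R|-kz}2-\frac12-\frac{36k^{3/4}}z\ge\frac{|R|-kz}2-\frac{37k^{3/4}}z . \tag{5}$$

To remove the dependence of the error on $z$, put $z'=z+8k^{-1/8}$. If $z'>1$, the bound claimed in the lemma is negative and holds trivially. Otherwise, the definition of $L$ and inequality (5) for $z'$ give
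$$L(R,z)\ge L(R,z')\ge\frac{|R|-kz}2-4k^{7/8}-\frac{37}8k^{7/8}. \qquad\square$$

We can now return to recommendations. In contrast to Lemma 2, users of different ranks may be measured against different sets of rows.

**Theorem 1.** *Let $W\subseteq V$ have $k\ge1$ rows, and let $J\subseteq(0,k]$ be an interval. For $j\in J$, let $Q_j\subseteq W$ and $x_j\ge\max\{1,\mathrm{pop}(Q_j)\}$ be piecewise constant in $j$. Then*
$$\mathrm{cost}(W)\ge\int_J\frac{|Q_j|-j-18k^{7/8}}{2x_j}\,dj .$$

*Proof.* Condition as in Lemma 1 and take the resulting strategy. Let $f(w,j)=1/x_j$ if $j\in J$ and $w\in Q_j$, and let $f(w,j)=0$ otherwise. Lemma 1 holds for all sets at once, so
$$T_u\ge\sum_{w\in S_u}f(w,k\zeta_u).$$
By Lemma 3, given the history before a test $(u,w)$, the variable $k\zeta_u$ has density $a_u/k$ on $(0,k/a_u]$. Summing over the users of the game, we get
$$\mathbb E\sum_uT_u\ge\mathbb E\sum_{\text{tests }(u,w)}\frac{a_u}k\int_0^{k/a_u}f(w,j)\,dj=\int_J\frac{L(Q_j,j/k)}{x_j}\,dj .$$
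Apply Lemma 6 and average over the conditioning. □

## 6 The Greedy mssc Algorithm

The greedy algorithm works in *steps*. Let $R_i$ be the set of rows of the users who are unsatisfied before step $i$. The algorithm chooses an item $b$ that maximizes $|b\cap R_i|$ and recommends it to all these users. Put $X_i=b\cap R_i$. Then $|X_i|=\mathrm{pop}(R_i)$ and $R_{i+1}=R_i\setminus X_i$, and the number of queries is $G=\sum_i|R_i|$. This section proves our main result.

**Theorem 2.** *With any rule for breaking ties, the greedy algorithm has the following guarantees for the anonymous recommendation problem.*

1. *Every input satisfies $G<9.83\cdot\mathrm{OPT}$.*
2. *Every input with $n$ users satisfies $G\le(8+O(1/\log n))\,\mathrm{OPT}$.*
3. *For every large $n$, some input with $n$ users satisfies $G\ge(8-O(1/\log n))\,\mathrm{OPT}$.*

*The implied constants are absolute. In particular, the worst-case ratio tends to 8.*

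Number the rows $1,\dots,n$ in reverse order of satisfaction, so that $R_i=\{1,\dots,|R_i|\}$. For real $r$ with $|R_{i+1}|<r\le|R_i|$, let $q(r)=|R_i|$ and $x(r)=|X_i|$. Then $q(r)\ge r$, the quotient $q(r)/x(r)$ is the price used in [3], and
$$G=\int_0^n\frac{q(r)}{x(r)}\,dr . \tag{6}$$

### 6.1 A Bound for Every Input

Let $c$ be the nonincreasing function on $(0,n]$ whose value on $(l-1,l]$ is the $l$-th largest cost of a single row. Its integral is $\mathrm{OPT}$.

Fix $r$, and write $q=q(r)$ and $x=x(r)$. The $l$-th largest cost among the rows $1,\dots,q$ is at most $c(l)$. Applying Lemma 2 to the $s$ cheapest of these rows gives
$$\int_{q-s}^qc(y)\,dy\ge\frac{s^2}{4x}\qquad(s=0,1,\dots,q).$$
The left side is linear between consecutive integers and the right side is convex, so the inequality holds for all real $s\in[0,q]$. Take $s=(1-\beta)q$ with $\beta=2/7$. Since $r\le q$,
$$\frac{(1-\beta)^2}4\cdot\frac qx\le\int_\beta^1c(\theta q)\,d\theta\le\int_\beta^1c(\theta r)\,d\theta .$$
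Integrate over $r$, using (6) and $\int_0^nc(\theta r)\,dr\le\mathrm{OPT}/\theta$. This gives
$$G\le\frac{4\ln(1/\beta)}{(1-\beta)^2}\,\mathrm{OPT}=\frac{196}{25}\ln\frac72\cdot\mathrm{OPT}<9.83\cdot\mathrm{OPT},$$
which proves part 1.

### 6.2 The Factor Eight

The error in Theorem 1 depends on the size of $W$. We therefore apply the theorem to overlapping windows of rows, each of which spans a limited range of scales.

Let $p(r)=\min\{q(r),2r\}-r/2$, so that $r/2\le p(r)\le3r/2$. For fixed $q$, consider the function $\min\{q,2r\}-r/2-q/2$ of $r$. It is nonpositive on $[0,q/3]$ and nonnegative on $[q/3,q]$, and its integral over $[0,q]$ is zero. Hence its integral over any subinterval $(q',q]$ is nonnegative. Applying this to each step and using (6), we get
$$\int_0^n\frac{p(r)}{x(r)}\,dr\ge\frac G2. \tag{7}$$

Let $K=\lfloor(\log_2n)/32\rfloor$. By part 1, we may assume that $K\ge78$. For every integer $s\ge7K$ with $2^s<n$, define
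$$W_s=\{v\in V:2^s<v\le2^{s+K}\},\qquad I_s=(2^s,2^{s+K-1}]\cap(2^{8K},n].$$
We apply Theorem 1 to $W_s$. For $r\in I_s$, choose
$$j=(r-2^s)/2,\qquad Q_j=W_s\cap\{1,\dots,q(r)\},\qquad x_j=x(r).$$
Then $0<j\le|W_s|$, and $x_j\ge\mathrm{pop}(Q_j)$ by the greedy choice. Since $2r\le2^{s+K}$, we have $|Q_j|\ge\min\{q(r),2r\}-2^s$, and hence $|Q_j|-j\ge p(r)-2^s$. Since $s\ge7K$, we also have $|W_s|^{7/8}\le2^s$. With $dj=dr/2$, Theorem 1 yields
$$\mathrm{cost}(W_s)\ge\frac14\int_{I_s}\frac{p(r)-19\cdot2^s}{x(r)}\,dr . \tag{8}$$

Now sum (8) over $s$. Each row belongs to at most $K$ windows. Each $r\in(2^{8K},n]$ belongs to exactly $K-1$ intervals $I_s$, namely those with $\log_2r-K+1\le s<\log_2r$. For these $s$, the sum of the numbers $2^s$ is less than $2r\le4p(r)$. Therefore
$$K\cdot\mathrm{OPT}\ge\frac{K-77}4\int_{2^{8K}}^n\frac{p(r)}{x(r)}\,dr\ge\frac{K-77}4\Big(\frac G2-\sqrt n\Big).$$
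The last step uses (7), $x(r)\ge1$, and $\int_0^{2^{8K}}\frac{3r}2\,dr\le2^{16K}\le\sqrt n$. Rearranging gives
$$G\le\frac{8K}{K-77}\,\mathrm{OPT}+2\sqrt n .$$
Since $\mathrm{OPT}\ge n$, part 2 follows. We have not optimized the constants in the error term.

### 6.3 Inputs That Attain the Factor

In this subsection, let $K$ be the largest integer with $2K^8\le n$, and let $N=K^4$. Then $n=O(N^2)$. Put $y_i=\lfloor N/i^2\rfloor$ for $1\le i\le K$, and $d_i=y_i-y_{i+1}$ for $i<K$. As $N\ge(i+1)^4$ for $i<K$,
$$d_i\ge\frac N{i^2}-\frac N{(i+1)^2}-1=\frac{2N}{(i+1)^3}+\frac{N(3i+1)}{i^2(i+1)^3}-1\ge\frac{2N}{(i+1)^3}. \tag{9}$$

The input has disjoint classes of rows $C_1,\dots,C_{K-1}$ with $|C_i|=Ny_i$. Together they contain at most $2N^2\le n$ rows. There are two kinds of items on these rows.

- Each class $C_i$ is partitioned into $N$ *blocks* of size $y_i$, and every block is an item.
- Every nonempty set that contains at most $d_i$ rows of $C_i$ for each $i$ is a *mixed* item. In particular, all singletons are items.

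To reach exactly $n$ rows, add rows that like only new items, one of which is common to all of them. The new items are liked by no row of any class.

*The greedy algorithm.* We claim that it takes the blocks class by class, apart from steps spent on the new items. Suppose that $C_1,\dots,C_{i-1}$ are covered, that $C_i$ still has an untouched block, and that the later classes are untouched. This block covers $y_i$ new rows. A block of a later class covers fewer. A mixed item covers at most $d_i+\dots+d_{K-1}=y_i-y_K<y_i$ new rows. This proves the claim.

Each user with a row in $C_i$ thus receives more than $(i-1)N$ queries, and
$$G\ge N^2\sum_{i<K}(i-1)y_i\ge N^3(\ln K-O(1)). \tag{10}$$

*An adaptive algorithm.* First recommend the common new item to everybody, at a cost of $n$ queries. Fix an order of the rows in each class, and treat the unsatisfied users one at a time in a fixed order. Call a row *free* if it has not been attributed to an earlier user.

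For the current user, split the free rows of each class $C_i$ into consecutive groups of size $d_i$, where the last group may be smaller. Her $t$-th recommendation is the union of the $t$-th groups of all classes, which is a mixed item. Once she likes an item, query her on the singletons inside it to identify her row. The model permits these queries to a satisfied user, and at most $\sum_id_i\le N$ of them are needed.

Suppose that her row $v\in C_i$ is preceded by $F_v$ free rows of $C_i$. Then she receives at most $F_v/d_i+1+N$ queries. The sum $\sum_{v\in C_i}F_v$ counts the inversions of a uniformly random permutation of $C_i$, so its expectation is at most $|C_i|^2/4$. By (9),
$$\mathrm{OPT}\le\sum_{i<K}\frac{N^2y_i^2}{4d_i}+n(N+2)\le\frac{N^3}8\sum_{i<K}\frac{(i+1)^3}{i^4}+O(N^3)=\frac{N^3}8(\ln K+O(1)).$$
Since $\ln K=\Theta(\log n)$, comparison with (10) proves part 3 and completes the proof of Theorem 2. □
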